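\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\SPoS}{\mathrm{SPoS}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Who should move first? The curse of rationality under the best order of play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The curse of rationality under the best order of play}
\institute{}
\maketitle

\begin{abstract}
Chen and Xu observed that less rational players can reach better outcomes in sequential scheduling games on $m$ unrelated machines. Their comparison assumes the worst order of play. We ask whether it survives when the order is chosen by an authority that knows the processing times and how the players decide, including how they break ties.

It does, with an exponential gap. For simple-minded players, and for players with $k$-lookahead for any fixed $k$, the best order loses a factor $\Theta(\log m)$ in the worst case against the optimal makespan. The cost of lookahead is additive: the loss is $O(\log m+k^32^k)$, and it is $O(\log m+k^6)$ when there are at least a suitable constant times $k^4m$ players. For perfectly rational players, we give instances without ties on which every order loses a factor $\Omega(m^{1/4})$.
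\end{abstract}

\section{Introduction}

When selfish users choose resources one after another, the operator of the system may be unable to assign them or to charge them, but still able to arrange the queue. With boundedly rational users the queue has two effects. It determines what is left for each user, and it determines whom each user takes into account. This paper studies how much can be gained from arranging the queue, and how the answer depends on the rationality of the users.

\paragraph{Sequential scheduling and bounded rationality.}
Each of $n$ jobs in turn selects one of $m$ unrelated machines and pays the final load of that machine. The \emph{sequential price of anarchy} (SPoA) of Paes Leme, Syrgkanis and Tardos~\cite{PST} is the worst ratio between the resulting makespan and the optimum. For perfectly rational players it lies between $2^{\Omega(\sqrt n)}$ and $2^n$~\cite{BFMM}.

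Chen and Xu~\cite{CX} studied two weaker kinds of players. A player with \emph{$k$-lookahead} reasons as if the game ended $k$ moves after his own, so $k=0$ is the greedy rule. A \emph{simple-minded} player expects each successor to take its fastest machine. They bounded the SPoA by $O(2^k\min\{mk,n\})$ in the first model, for $k\ge1$. In the second model they showed that it equals $m$, as it does for greedy players. They called the advantage of these players over perfectly rational ones the \emph{curse of rationality}.

\paragraph{The order of play.}
These bounds concern the worst order, which leads to our question.
\begin{quote}
\emph{Is the curse of rationality caused by a bad queue? If the order can be chosen, which players can be led closer to the optimum?}
\end{quote}
The ratio under the best order is the \emph{sequential price of stability} (SPoS). Chen, Giessler, Mamageishvili, Mihal\'ak and Penna~\cite{CGMMP} introduced it for perfectly rational players. It does not appear to have been studied in the two models of~\cite{CX}.

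\begin{table}[tb]
\caption{An instance on which no order helps greedy players.}
\label{tab:example}
\centering
\begin{tabular}{c|c|c}
\hline
 & one large job & each of $\nu$ small jobs\\
\hline
machine 1 & $1$ & $\epsilon/2$\\
machine 2 & $1-\epsilon$ & $1/\nu$\\
\hline
\end{tabular}
\end{table}

It is not clear that the order helps such players at all. The instance in Table~\ref{tab:example} has a schedule of makespan $1$. Under greedy play, until the large job moves, the load of machine~2 exceeds that of machine~1 by at most $\epsilon/2$. So the large job takes machine~2 wherever it stands in the queue. If the makespan is below $2$, then machine~1 holds at most $4/\epsilon$ small jobs. Every order therefore has makespan at least $2-\epsilon-4/(\epsilon\nu)$. On two machines, the best order thus has the same guarantee as the worst. On many machines the situation turns out to be very different.

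\paragraph{Our contributions.}
The upper bounds below assume that ties are broken by fixed priorities known to the authority. The lower bounds hold for all such priorities. Table~\ref{tab:results} gives a summary.
\begin{enumerate}
\item Greedy players can always be ordered so that the loss is at most $\lceil\log_2m\rceil+2$. Simple-minded players can be ordered so that it is $O(\log m)$ (Section~\ref{sec:simple}).
\item Players with $k$-lookahead can be ordered so that the loss is $O(\log m+k^32^k)$. If $n$ is at least a suitable constant times $k^4m$, the loss is $O(\log m+k^6)$. The order is built so that, for most of the queue, players who see each other never threaten each other's machine in the optimum (Section~\ref{sec:look}).
\item The logarithm is necessary, both for simple-minded players and for every fixed $k$ (Section~\ref{sec:log}).
\item For perfectly rational players the SPoS is $\Omega(m^{1/4})$, on instances where every order has a unique subgame-perfect equilibrium (Section~\ref{sec:perfect}). The best earlier lower bound that we know of is $3/2$~\cite{CGMMP}.
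\end{enumerate}
For fixed $k$, the orders in the first two items can be computed in polynomial time, at the cost of another factor $2$.

\begin{table}[tb]
\caption{The loss on $m$ machines. The last column is proved in this paper.}
\label{tab:results}
\centering
\begin{tabular}{l|c|c}
\hline
 & worst order \cite{BFMM,CX} & best order\\
\hline
Greedy & $m$ & $\Theta(\log m)$\\
\hline
Simple-minded & $m$ & $\Theta(\log m)$\\
\hline
$k$-lookahead, $k\ge1$ & $O(2^k\min\{mk,n\})$ & $O(\log m+k^32^k)$\\
 & & $\Omega(\log m+\min\{k^{1/5},m^{1/4}\})$\\
\hline
\quad with $n\ge \mathrm{const}\cdot k^4m$ & $O(2^kmk)$ & $O(\log m+k^6)$\\
\hline
Perfect rationality & $2^{\Omega(\sqrt n)}$ for large $m$ & $\Omega(m^{1/4})$\\
\hline
\end{tabular}
\end{table}

\paragraph{Further related work.}
The closest work is~\cite{CGMMP}. For perfectly rational players on two machines, it proves $\SPoS\le n/2+1$ by grouping the jobs according to their optimal machine. Lemma~\ref{lem:groups} extends that argument. The same paper shows that an order which adapts to the moves can enforce the optimum on two machines, but loses $3/2$ on three. Our orders are fixed before play begins. Earlier, Milchtaich~\cite{Mil} used the choice of order to obtain Nash equilibria from sequential play in crowding games. Limited lookahead in other games is studied in~\cite{GS,MTV}.

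A ratio of $O(\log m)$ on unrelated machines is also achieved by an online algorithm~\cite{AAFPW} and by coordination mechanisms~\cite{AJM,Car}. These change the decision rule or the costs, whereas we change only the order. The geometric decay in Lemma~\ref{lem:level} and the nested groups of machines in Section~\ref{sec:log} follow the pattern of the analysis of online restricted assignment by Azar, Naor and Rom~\cite{ANR}, where the order is adversarial.

\section{Preliminaries}

\paragraph{The game.}
There is a set $N$ of $n$ jobs, also called players, and a set $M$ of $m\ge2$ machines. Job $j$ needs time $p_{i,j}\ge0$ on machine $i$. The load of a machine is the total time of its jobs, and the makespan is the largest load. The minimum makespan $OPT$ is assumed positive. The jobs move in a given order, and each pays the final load of its machine. Every job has a publicly known priority list of the machines, by which it breaks ties.

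We also consider games that start from a load vector $\D$. The \emph{immediate cost} of machine $i$ for job $j$ at $\D$ is $D_i+p_{i,j}$. Once a job has been given a position in the order, we name it by that position.

\paragraph{Players with $k$-lookahead.}
Perfectly rational players follow the subgame-perfect equilibrium (SPE) given by backward induction. The \emph{window game} of job $x$ is the game of perfectly rational players $x,\dots,\min\{x+k,n\}$, started from the loads that $x$ finds. With $k$-lookahead, job $x$ makes his SPE move in this game. His cost in this game is his \emph{anticipated cost}. It is at least the immediate cost of the machine he chooses. If $n\le k+1$, the play is that of perfectly rational players.

\paragraph{Simple-minded players.}
Fix a fastest machine for every job. The anticipated cost of machine $i$ for a simple-minded player is its immediate cost plus the total time on $i$ of all later jobs whose fastest machine is $i$. The player minimizes this quantity.

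\paragraph{Inefficiency under the best order.}
For each kind of player, let
\[
\SPoS(m)=\sup_{I}\ \min_{\pi}\ \frac{\text{makespan of $I$ when played in the order $\pi$}}{OPT(I)},
\]
where $I$ ranges over instances with at most $m$ machines, any number of jobs and any priority lists. We write $\SPoS_k$, $\SPoS_{\mathrm{sm}}$ and $\SPoS_\infty$ for $k$-lookahead, simple-minded and perfectly rational players.

\paragraph{Additional notation.}
In Sections~\ref{sec:simple} and~\ref{sec:look} we fix an optimal schedule and scale it to makespan $1$. The machine $h(j)$ of job $j$ in this schedule is its \emph{home}, and $s_j=p_{h(j),j}$ is its \emph{size}. The jobs with a common home have total size at most $1$. Nothing else about the schedule is used, so for computation it can be replaced by the polynomial-time $2$-approximation of~\cite{LST}.

We build orders from the front. During the construction, a machine is \emph{active} if it is the home of a job that is not yet listed.

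\section{Greedy and simple-minded players}\label{sec:simple}

Our orders give each job $j$ a \emph{level} $t_j$, chosen so that the job finishes by time $t_j+s_j$ on whichever machine it takes. The following lemma bounds the levels in all the models.

\begin{lemma}\label{lem:level}
Let jobs $1,\dots,n'$ have levels $0\le t_1\le\dots\le t_{n'}$. Let $a(t)$ be the number of distinct homes of the jobs with $t_j>t$, and let $r(t)$ be the number of jobs with $t_j\le t<t_j+s_j$. Suppose that $r(t)\ge\theta a(t)$ for all $t\ge y$, where $0<\theta\le1$ and $y\ge0$. Then for every $j$,
\[
t_j+s_j\le y+\lceil\log_{1+\theta}(m/\theta)\rceil+2 .
\]
\end{lemma}
\begin{proof}
For each home $i$ of these jobs, let $e_i$ be the highest level of a job with that home. Put $\Phi(t)=\sum_i(e_i-t)^+=\int_t^\infty a$. For $t\ge y$,
\[
\theta\,\Phi(t)\le\int_t^\infty r=\sum_j\bigl|[t_j,t_j+s_j)\cap[t,\infty)\bigr| .
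\]
The jobs with home $i$ contribute at most $1$ to this sum. If $t>e_i$, they contribute at most $\sum_{h(j)=i}(s_j-(t-e_i))^+\le(1-(t-e_i))^+$. In both cases their contribution is at most $(e_i-t+1)^+-(e_i-t)^+$. Hence
\[
\theta\,\Phi(y)\le m\qquad\text{and}\qquad\theta\,\Phi(t)\le\Phi(t-1)-\Phi(t)\quad(t\ge y).
\]
For $v=\lceil\log_{1+\theta}(m/\theta)\rceil$ it follows that $\Phi(y+v)\le(m/\theta)(1+\theta)^{-v}\le1$. So every level is at most $y+v+1$, and every size is at most $1$.
\qed
\end{proof}

\begin{theorem}\label{thm:simple}
$\SPoS_0(m)\le\lceil\log_2m\rceil+2$ and $\SPoS_{\mathrm{sm}}(m)\le\lceil\log_{3/2}2m\rceil+4$.
\end{theorem}
\begin{proof}
\emph{Greedy players.} At each step, take an active machine of least load and list a job $j$ with that home. Let $t_j$ be this load. The levels do not decrease, since loads grow and the active set shrinks. Job $j$ could go home, so its machine has load at most $t_j+s_j$ just after its move.

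Let $0\le t<t_n$, and consider the first step with level above $t$. There are $a(t)$ active machines at that step, and all have load above $t$. The last job $j$ on each of them satisfies $t_j\le t<t_j+s_j$. Thus $r(t)\ge a(t)$. For $t\ge t_n$ we have $a(t)=0$. Lemma~\ref{lem:level} applies with $\theta=1$ and $y=0$.

\emph{Simple-minded players.} Let $A_i$ be the current load of $i$ plus the time on $i$ of the unlisted jobs whose fastest machine is $i$. This quantity is also used in~\cite{CX}. At each step, list a job $j$ whose home minimizes $A_i$ among the active machines. Let $t_j$ be the largest of these minima so far.

If $j$ chooses $i$, the new value of $A_i$ is the anticipated cost of $j$. This is at most $t_j+s_j$, because $j$ could go home. Afterwards $A_i$ does not increase until another job chooses $i$. So a machine whose last job is $j$ has $A_i\le t_j+s_j$. In particular, the makespan is at most $\max_j(t_j+s_j)$.

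Let $2\le t<t_n$, and consider the first step with level above $t$. All $a(t)$ active machines then have $A_i>t$. The fastest processing times of the unlisted jobs sum to at most $a(t)$. Hence at most $a(t)/2$ active machines can have $A_i>t$ without holding a job. On each of the others, the last job $j$ satisfies $t_j\le t<t_j+s_j$. Lemma~\ref{lem:level} applies with $\theta=1/2$ and $y=2$.
\qed
\end{proof}

\section{Players with $k$-lookahead}\label{sec:look}

Lookahead creates two difficulties. A player may avoid a lightly loaded home because he expects a successor to join him there. Moreover, his move is not determined until $k$ further jobs have been listed. We first show that each player chooses from a short list that does not depend on who the successors are.

Rank the machines by their immediate cost for $j$ at $\D$, breaking ties by the priority list of $j$. Let $\Top_b(j,\D)$ be the first $b$ machines, or all of them if $m<b$. If $\D'\ge\D$ and the two vectors differ in at most $u$ coordinates, then
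\begin{equation}\label{eq:top}
\Top_b(j,\D')\subseteq\Top_{b+u}(j,\D).
\end{equation}
Indeed, a machine that is behind $b+u$ others at $\D$ stays behind at least $b$ of them at $\D'$. We use the parameters
\[
q=(k+1)(k+2)/2,\qquad Q=q+2k,\qquad w=8kQ=O(k^3).
\]

\begin{lemma}\label{lem:short}
In a game of at most $k+1$ perfectly rational players started from $\D$, the first player $j$ chooses a machine in $\Top_q(j,\D)$.
\end{lemma}
\begin{proof}
We may assume $m>q$. Number the players $0,\dots,k'$, where $k'\le k$. Put $R_{k'+1}=\emptyset$. Obtain $R_d$ from $R_{d+1}$ by adding the first $d+1$ machines outside $R_{d+1}$ in the ranking of player $d$ at $\D$. Then $|R_0|\le q$ and $|R_1|\le q-1$.

We claim, by backward induction, that player $d$ chooses from $R_d$ after every history. One of the $d+1$ added machines, say $i$, is unused by his $d$ predecessors. His successors stay in $R_{d+1}$, so choosing $i$ costs him exactly $D_i+p_{i,d}$. He therefore prefers $i$ to every machine ranked behind it at $\D$, and in particular to every machine outside $R_d$. This proves the claim. For player $0$, the machine $i$ has rank at most $|R_1|+1\le q$.
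\qed
\end{proof}

The next lemma orders all the jobs except those of $O(k^3)$ homes.

\begin{lemma}\label{lem:main}
Let $k\ge1$ and $N'\subseteq N$. There is a list of $n_1\ge0$ jobs of $N'$ such that the other jobs of $N'$ have fewer than $2w$ homes, and every order starting with this list has the following properties.
\begin{enumerate}
\item[(a)] If $x,y\le n_1$ and $0<|x-y|\le k$, then $y$ does not choose $h(x)$ at any node of any window game.
\item[(b)] After the first $(n_1-k)^+$ moves, the makespan is at most $\lceil\log_{3/2}2m\rceil+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, only jobs of $N'$ make a machine active. We fill positions $\ell=1,2,\dots$ as long as at least $2w$ machines are active.

Let $\E^\ell$ be the load vector after the first $(\ell-k-1)^+$ moves. It is determined by the jobs in positions before $\ell$, so it is known when we fill position $\ell$. At any node of a window game where job $\ell$ moves, the loads arise from $\E^\ell$ by placing at most $k$ jobs. By Lemma~\ref{lem:short} and~\eqref{eq:top}, job $\ell$ always chooses from
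\[
S_\ell=\Top_{q+k}(\ell,\E^\ell).
\]

\emph{The construction.} Take the $w$ active machines of least load in $\E^\ell$, breaking ties by index. Let $t_\ell$ be the largest of their loads. These levels do not decrease. For each of the $w$ machines, take its first unlisted job of $N'$ in some fixed numbering. These $w$ jobs have distinct homes and form the \emph{pool}. From one step to the next, the pool gains at most two jobs: one because a job was listed, and one because a load increased.

Call a pool job $j$ \emph{popular} if $h(j)\in\Top_Q(j',\E^\ell)$ for more than $2Q$ pool jobs $j'$. By counting, fewer than $w/2$ pool jobs are popular. In position $\ell$ we put a pool job $j$ that is not popular and satisfies
\begin{equation}\label{eq:compatible}
h(j)\notin S_x\quad\text{and}\quad h(x)\notin\Top_{q+k}(j,\E^\ell)
\end{equation}
for every position $x$ with $\ell-k\le x<\ell$.

To see that such a job exists, fix $x$. The first condition excludes at most $q+k\le Q$ pool jobs. If $j$ violates the second condition, then $h(x)\in\Top_Q(j,\E^x)$ by~\eqref{eq:top}. Job $x$ was not popular when it was listed, so this holds for at most $2Q$ jobs of the pool at step $x$. Since then at most $2k\le Q$ jobs have entered the pool. Altogether, \eqref{eq:compatible} excludes at most $4kQ=w/2$ jobs, and an eligible job remains. Property~(a) follows from~\eqref{eq:compatible}.

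\emph{The makespan.} Let $x\le n_1-k$. By~(a), none of the previous $k$ jobs has chosen $h(x)$, and no successor in the window game would join $x$ there. Going home therefore has anticipated cost $E^x_{h(x)}+s_x\le t_x+s_x$. So the machine chosen by $x$ has load at most $t_x+s_x$ just after his move.

Now let $0\le t<t_{n_1}$, and let $\ell$ be the first position with $t_\ell>t$. At step $\ell$ there are $a\ge\max\{a(t),2w\}$ active machines. At least $a-w\ge a(t)/2$ of them have load above $t$ in $\E^\ell$. On each of these, the last job $x$ counted in $\E^\ell$ has $x\le\ell-k-1$, and thus $t_x\le t<t_x+s_x$. Hence $r(t)\ge a(t)/2$. Lemma~\ref{lem:level} with $\theta=1/2$ and $y=0$ gives~(b).
\qed
\end{proof}

For the remaining jobs we will use windows with few distinct homes, when enough jobs are available. In such windows the loss is polynomial.

\begin{lemma}\label{lem:groups}
Consider a game of perfectly rational players started from $\D$. Let $M_0$ be a set of machines containing all their homes, and put
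\[
H=\max_{i\in M_0}\Bigl(D_i+\sum_{h(j)=i}s_j\Bigr),
\]
where the sum is over the players of this game. Suppose that the players form $g$ consecutive groups of sizes $u_1,\dots,u_g$, and that the last group has a common home. Suppose also that for each other group there is a machine $v$ such that, at every node, its members choose their own home, $v$, or a machine outside $M_0$. Then the cost of the first player and all final loads in $M_0$ are at most
\[
H+(u_1+1)\cdots(u_{g-1}+1)-1 .
\]
\end{lemma}
\begin{proof}
During play, let $H_i$ be the load of $i$ plus the sizes of the players with home $i$ who have not moved. It increases only when a player with another home chooses $i$.

If $g=1$, then $H_i$ never increases for the common home $i$, so every player can secure a cost of at most $H$. A machine that receives a player therefore ends with load at most $H$. The other machines keep their initial loads.

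Let $g>1$, and let $Z_0$ be the additive term for groups $2,\dots,g$, given by induction on $g$. Put $Z_u=(u+1)(Z_0+1)-1$. We prove the bound $H+Z_u$ by induction on the size $u$ of the first group. The case $u=0$ is the bound for $g-1$ groups.

Let $u\ge1$. Going home increases no $H_i$, so the first player pays at most $H+Z_{u-1}$. If he chooses his home or a machine outside $M_0$, then the same bound holds for all final loads in $M_0$. Otherwise he chooses $v$, and the final load of $v$ is his cost. The first group increases no $H_i$ with $i\in M_0\setminus\{v\}$. When it has finished, we thus have $H_i\le H+Z_{u-1}+1$ for all $i\in M_0$. The final loads in $M_0$ are then at most $H+Z_{u-1}+1+Z_0=H+Z_u$.
\qed
\end{proof}

\begin{theorem}\label{thm:look}
For $k\ge1$ we have $\SPoS_k(m)\le\log_{3/2}m+O(k^32^k)$. Every instance with $n\ge2wkm=\Theta(k^4m)$ jobs has an order whose makespan under $k$-lookahead is at most $\bigl(\log_{3/2}m+O(k^6)\bigr)\,OPT$.
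\end{theorem}
\begin{proof}
We recall the doubling argument of~\cite{PST}. In a game of perfectly rational players $1,\dots,u$ started from $\D$, the makespan is at most $\|\D\|_\infty+\sum_d2^{d-1}s_d$. Indeed, let $B=\sum_{d\ge2}2^{d-2}s_d$. By induction, the first player can secure $\|\D\|_\infty+s_1+B$ by going home. This bounds the makespan after his move, and the others add at most $B$.

Applied to a window game, this shows that the move of job $x$ raises the makespan by at most $s_x+\sum_{d=1}^k2^{d-1}s_{x+d}$, where $s_j=0$ for $j>n$. The coefficients sum to $2^k$.

Apply Lemma~\ref{lem:main} with $N'=N$, and append the other jobs in any order. The jobs after position $n_1-k$ have total size at most $k+2w$. They raise the makespan by at most $2^k(k+2w)$, which proves the first statement.

Now let $n\ge2wkm$. Some machine $i^*$ is the home of at least $2wk$ jobs, which we call \emph{spacers}. Apply Lemma~\ref{lem:main} to all the other jobs. Then, for each of the fewer than $2w$ homes that remain among them, append a run of $k$ spacers followed by a run of all unlisted jobs with that home. Finish with the run of unused spacers, of which there are at least $k$. There are fewer than $4w$ runs. Consider the jobs $x>n_1-k$.

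\paragraph{Case 1: the window of $x$ lies inside one run.}
Such jobs form an initial segment of their run. By Lemma~\ref{lem:groups} with $g=1$, the anticipated cost of $x$ is at most the load of $h(x)$ plus the sizes of $x$ and the later jobs of the run. This quantity does not increase during the run. So the whole segment raises the makespan by at most $1$.

\paragraph{Case 2: a run starts at one of the positions $x+1,\dots,x+k$.}
There are fewer than $4wk$ such jobs. Let $M_0$ be the set of homes in the window. If $x\le n_1$, the window consists of jobs from Lemma~\ref{lem:main} followed by spacers. By property~(a), Lemma~\ref{lem:groups} applies with $g=2$ and $v=i^*$. If $x>n_1$, the window cannot contain jobs on both sides of a run of $k$ spacers. It therefore has two homes and meets at most three runs. Lemma~\ref{lem:groups} applies with $g\le3$, taking $v$ to be the other home. In either situation $H\le\|\D\|_\infty+1$, so $x$ raises the makespan by at most $(k+1)^2$.

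\medskip
The total increase after position $n_1-k$ is at most $4w+4wk(k+1)^2=O(k^6)$.
\qed
\end{proof}

\section{A logarithmic lower bound}\label{sec:log}

A single construction serves for both models. For an integer $q\ge1$, call a move \emph{$q$-greedy} if at most $q$ machines have a strictly smaller immediate cost than the chosen one.

Let $m\ge4q$ and $L=\lfloor\log_4(m/q)\rfloor$. Choose disjoint groups of machines $G_0,\dots,G_{L-1}$ with $|G_b|=q4^b$. Put $\eta_{L-1}=1$ and $\eta_{c-1}=\eta_c/(m2^{c+2})$. For $c=0,\dots,L-1$, there are $|G_c|/\eta_c$ jobs of \emph{class} $c$, with
\[
p_{i,j}=\begin{cases}
2^{b-c}\eta_c,&\text{if $i\in G_b$ and $b\le c$,}\\
m\eta_c,&\text{otherwise.}
\end{cases}
\]
Spreading class $c$ evenly over $G_c$ shows that $OPT\le1$.

As in Table~\ref{tab:example}, small jobs keep the loads nearly level, and large jobs then take the machines that the small jobs need. Thus only a bounded amount of useful work can be done at any one height.

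\begin{lemma}\label{lem:log}
In every order, every sequence of $q$-greedy moves on this instance ends with makespan at least $L/21$.
\end{lemma}
\begin{proof}
Let $C$ be the makespan. A job that adds time $p$ to a load $y$ \emph{occupies} the interval $[y,y+p)$ of its machine. Put $\epsilon_c=2^{-c-2}\eta_c$. All processing times of class $c$ are at least $4\epsilon_c$, and all those of lower classes are at most $\epsilon_c$.

Let $\lambda_j$ be the $(q+1)$-st smallest load just before $j$ moves. These numbers do not decrease. Since its move is $q$-greedy, a job $j$ of class $c$ ends by $\lambda_j+m\eta_c$. Consequently, for $j$ of class $c$,
\begin{equation}\label{eq:small}
\text{every earlier job of a lower class ends by }\lambda_j+\epsilon_c .
\end{equation}

Give each class total weight $1$, shared equally among its jobs, and spread the weight of a job uniformly over its interval. A job of class $c$ on $G_b$ with $b\le c$ has density $2^{-b-c}/q$. Call such a job \emph{efficient}. Every other job has density at most $1/m$, so the other jobs weigh at most $C$ in total.

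For each efficient job, \emph{mark} the part $[y+p/4,y+p/2)$ of its interval. The marked weight is at least $(L-C)/4$. We claim that at every height $t$ the marked parts have total density at most $5$. This gives $(L-C)/4\le5C$ and proves the lemma.

Consider the jobs $j$ whose marked part contains $t$. There is at most one on each machine. We split them into two kinds, writing $c$ for the class of $j$.

\paragraph{Case 1: $t<\lambda_j+\epsilon_c$.}
Such a job starts at a load $y\le t-\epsilon_c<\lambda_j$. Fix $c$. When the first such job of class $c$ moves, at most $q$ machines have load at most $t-\epsilon_c$. All such jobs of class $c$ lie on these machines. Each has density at most $2^{-c}/q$, so the total over all classes is at most $2$.

\paragraph{Case 2: $t\ge\lambda_j+\epsilon_c$.}
Among these jobs, take one, $j$, on the group $G_\beta$ of highest index. It has class $c\ge\beta$ and occupies some $[y,y+p)$. Its time on any lower group is at most $p/2$. A machine of a lower group with load at most $t<y+p/2$ would thus have had a strictly smaller immediate cost.

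Hence, on all but $q$ machines of the lower groups, height $t$ was already occupied when $j$ moved. By~\eqref{eq:small}, it was occupied by jobs of class at least $c\ge\beta$. Efficient jobs on $G_\beta$ also have class at least $\beta$. Each of the $q$ exceptions contributes at most $1/q$, so the total density in this case is at most
\[
1+\sum_{b\le\beta}q4^b\cdot\frac{2^{-b-\beta}}{q}\le3 .
\]
The two cases prove the claim.
\qed
\end{proof}

\begin{theorem}\label{thm:log}
For all $k\ge0$,
\[
\SPoS_k(m)\ge\frac1{21}\Bigl\lfloor\log_4\frac{2m}{(k+1)(k+2)}\Bigr\rfloor
\quad\text{and}\quad
\SPoS_{\mathrm{sm}}(m)\ge\frac{\lfloor\log_4m\rfloor}{21}.
\]
Hence the SPoS is $\Theta(\log m)$ for simple-minded players and for every fixed $k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:short}, moves with $k$-lookahead are $q$-greedy for $q=(k+1)(k+2)/2$. For simple-minded players take $q=1$. The single machine of $G_0$ is the fastest machine of every job, so anticipated and immediate costs agree on all other machines. Only that machine can therefore have a strictly smaller immediate cost than the chosen one.

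In both models, Lemma~\ref{lem:log} gives the bound if $m\ge4q$, and otherwise the bound is trivial. The matching upper bounds are Theorems~\ref{thm:simple} and~\ref{thm:look}.
\qed
\end{proof}

\section{Perfectly rational players}\label{sec:perfect}

We now construct an instance that is bad for perfectly rational players in every order. It consists of layers. A high load in one layer makes small jobs fill the machines of the next layer to almost the same height. They do so wherever they stand in the queue, because they foresee that load. Other jobs then gain slightly by taking up all the remaining room of a machine. This wastes so much room that some job is pushed to a still higher load.

The authority can change the remaining room by calling small jobs early. The following table of processing times limits what this can achieve.

\begin{lemma}\label{lem:table}
Let $X$ be a sufficiently large integer, $T=3X^2$ and $\mu=2XT$. There is a $\mu\times2\mu$ table with entries $z_{i,j}\in\{1,\dots,X\}$ and $z_{i,2i-1}=z_{i,2i}=1$ that has the following property. For every sequence $j_1,\dots,j_T$ of distinct columns, there are fewer than $T$ rows $i$ for which $z_{i,j_1},\dots,z_{i,j_T}$ does not contain $X,X-1,\dots,1$ as a subsequence.
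\end{lemma}
\begin{proof}
Choose the unspecified entries independently and uniformly. Fix a sequence of columns and a row. At least $2X^2$ of the corresponding entries are random. When we scan them, each equals the next required value with probability $1/X$. By the Chernoff bound, the row fails with probability at most $\Pr[\mathrm{Bin}(2X^2,1/X)<X]\le e^{-X/4}$. Rows are independent, so the probability that some sequence has $T$ failing rows is at most
\[
(2\mu)^T\mu^Te^{-XT/4}=\bigl(72X^6e^{-X/4}\bigr)^T<1 .
\]
\qed
\end{proof}

\paragraph{The instance.}
There are layers $\ell=1,\dots,2X$. Layer $1$ has one machine $o_1$ and one job, which takes time $5/2$ on it. For $\ell\ge2$ put
\[
c_\ell=\lfloor\ell/2\rfloor\le X,\qquad u_\ell=\ell/c_\ell\in[2,3],\qquad\epsilon=1/(4X).
\]
Layer $\ell$ has $\mu$ \emph{main} machines, $2\mu$ \emph{private} machines, an \emph{outlet} $o_\ell$, and the following jobs.
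\begin{enumerate}
\item Each main machine has $c_\ell$ \emph{fillers}. A filler takes time $u_\ell$ on that machine and time $0$ on the previous outlet $o_{\ell-1}$.
\item There are $2\mu$ \emph{workers}. Worker $j$ takes time $z_{i,j}u_\ell+\epsilon$ on main machine $i$, time $\ell+3/2$ on $o_\ell$, and time $\ell+7/4$ on its own private machine.
\end{enumerate}
Every other processing time exceeds the sum of the specified ones. By backward induction, no job uses such a time unless an earlier job has done so. We consider only histories in which none has.

To remove ties, increase all positive processing times slightly so that they become linearly independent over the rationals. Two options of a job then never have the same cost, so each order has a unique SPE. We take the total increase to be less than $1/2$ and less than every positive difference between two possible unperturbed loads. The unique SPE is then also an SPE of the unperturbed game, and we calculate with the unperturbed loads.

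The instance has $O(X^4)$ machines and $O(X^5)$ jobs. Put the job of layer $1$ on $o_1$, the fillers on the outlets, and workers $2i-1$ and $2i$ on main machine $i$ of their layer. This shows $OPT\le7$.

\begin{lemma}\label{lem:layers}
In the SPE of every order, each outlet $o_\ell$ ends with load $\ell+3/2$.
\end{lemma}
\begin{proof}
We use induction on $\ell$, the case $\ell=1$ being clear. Let $\ell\ge2$.

The jobs of layers below $\ell$ use only machines of those layers, and all other jobs add no load to these machines. There are no ties, so backward induction shows that the moves in the layers below $\ell$ do not depend on the moves of the other jobs. Thus, as long as the lower layers follow the SPE, choosing $o_{\ell-1}$ costs a filler of layer $\ell$ exactly $\ell+1/2$.

From now on, fillers, workers and main machines are those of layer $\ell$. The \emph{room} of main machine $i$ is initially $c_\ell$. It drops by $1$ when a filler enters, and by $z_{i,j}$ when worker $j$ enters. Negative room means a load of at least $\ell+2$. Call a history \emph{regular} if
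\begin{itemize}
\item the jobs of lower layers have followed the SPE;
\item the room of each main machine is between $0$ and the number of its fillers that have not moved; and
\item $o_\ell$ holds at most one worker.
\end{itemize}
The empty history is regular. In a complete regular history all rooms are $0$, so a main machine with $f$ workers has load $\ell+f\epsilon\le\ell+1/4$.

We claim that an SPE move from a regular history leads to a regular history. Assume this for all longer histories. Moves in other layers clearly preserve regularity. If the machine of a filler has positive room, entering it is regular and costs at most $\ell+1/4$, so the filler enters. If the room is $0$, entering costs at least $\ell+2$, so the filler takes $o_{\ell-1}$, which is then regular. A worker can pay $\ell+7/4$ on his private machine. He therefore neither makes a room negative nor joins another worker on $o_\ell$. This proves the claim.

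Now consider the actual play, and suppose that all $2\mu$ workers end on main machines. Call a worker \emph{crowded} if another worker ends on the same machine. At most $\mu$ workers are not crowded, so at least $\mu\ge T$ are. Let $j_1,\dots,j_T$ be the first $T$ crowded workers.

Call a main machine \emph{open} while it has positive room and no worker. Suppose that worker $j$ finds an open machine $i$ with room exactly $z_{i,j}$. Entering it is regular and leaves no room, so it would cost him $\ell+\epsilon$. A crowded worker pays at least $\ell+2\epsilon$. Hence no crowded worker finds such a machine.

Let $i$ be open just after $j_T$ has moved. Until then its room was nonincreasing, lay in $\{1,\dots,X\}$, and differed from $z_{i,j_t}$ when $j_t$ moved. The sequence $z_{i,j_1},\dots,z_{i,j_T}$ therefore cannot contain $X,X-1,\dots,1$. Otherwise the room would be at most $X-1$ at the first of these entries, at most $X-2$ at the second, and at most $0$ at the last. By Lemma~\ref{lem:table}, fewer than $T$ machines are open after $j_T$ has moved.

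A machine that ends with crowded workers either holds one of $j_1,\dots,j_T$ or is among these open machines. So there are fewer than $2T$ such machines, each with at most $X$ workers. This gives fewer than $2TX=\mu$ crowded workers, a contradiction.

Some worker thus avoids the main machines. The first to do so pays $\ell+3/2$ on $o_\ell$, by the claim, and would pay $\ell+7/4$ on his private machine. He takes $o_\ell$, and no other worker joins him.
\qed
\end{proof}

\begin{theorem}\label{thm:perfect}
For every sufficiently large $X$ there is an instance with $O(X^4)$ machines and $O(X^5)$ jobs such that every order has a unique SPE, and its makespan is at least $(2X/7)\,OPT$. Consequently,
\[
\SPoS_\infty(m)=\Omega(m^{1/4})\qquad\text{and}\qquad
\SPoS_k(m)=\Omega\bigl(\log m+\min\{k^{1/5},m^{1/4}\}\bigr),
\]
with constants independent of $k$ and $m$.
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:layers} with $\ell=2X$ and from $OPT\le7$. It gives the bound on $\SPoS_\infty$.

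On instances with at most $k+1$ jobs, players with $k$-lookahead are perfectly rational. Since the SPoS is always at least $1$, this gives $\SPoS_k(m)=\Omega(\min\{k^{1/5},m^{1/4}\})$. If $k\ge m^{1/4}$, this is already $\Omega(\log m)$. If $k<m^{1/4}$, Theorem~\ref{thm:log} gives $\Omega(\log m)$.
\qed
\end{proof}

\section{Conclusion}

The curse of rationality is not caused by a bad queue. Simple-minded players, and players with any fixed lookahead, can be ordered to within $O(\log m)$ of the optimum, and this is tight. Perfectly rational players can lose a polynomial factor in every order.

We have not determined the dependence on $k$. The additive cost of lookahead is at most polynomial in $k$ for long queues, but in general our bounds leave it between $k^{1/5}$ and $k^32^k$. A polynomial bound without a condition on $n$ would imply that $n$ perfectly rational players can always be ordered with a loss polynomial in $n$, which we leave open.

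\end{document}
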